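# Exact Decomposition of Nonlinear Mixtures Into Post-Nonlinear Mixtures: An Invertible Superposition Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—A post-nonlinear (PNL) mixture is a regular linear mixture followed by an invertible distortion on each channel. We show that PNL mixtures generate general nonlinear mixtures exactly. For every $n\ge2$, any injective $C^1$ mixture with regular Jacobian on a convex open subset of $\mathbb R^n$ coincides, on each compact set, with a finite cascade of PNL mixtures whose distortions are continuous and strictly increasing. No extra channel is used. Continuous invertible triangular mappings, and perturbations of the identity by a contraction, need only $O(n^4)$ stages on each compact set. This is a form of Kolmogorov's superposition theorem in which every operation is invertible. The result fails if the distortions must be differentiable, and for $n=2$ the depth cannot be bounded over all smooth mixtures.**

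***Index Terms*—Invertible neural networks, Kolmogorov superposition, nonlinear mixtures, post-nonlinear mixtures, source separation.**

## I. Introduction

Nonlinear source separation seeks to recover independent sources $\boldsymbol s$ from observations $\boldsymbol e=\mathcal F(\boldsymbol s)$, where the invertible mapping $\mathcal F$ is unknown. If $\mathcal F$ is unrestricted, independence does not determine the sources [5], [8]. Taleb and Jutten [16] therefore restricted $\mathcal F$ to PNL mixtures, whose separability was studied further in [1]. It is natural to enlarge their model by connecting several PNL mixtures in series, and to ask how much of the gap to the general model is then filled.

The answers known to us concern approximation. Such cascades can bring a distribution arbitrarily close to a Gaussian one as the depth grows [4], [13], and the depth needed with random rotations is studied in [6]. Diffeomorphisms can be approximated by deep coupling flows [17], and flow maps by deep networks of width $n$ [7]. Three affine coupling layers, which contain arbitrary multivariate functions, approximate distributions in Wasserstein distance [10]. See [2] for recent results on distributional universality.

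The classical exact result is Kolmogorov's theorem [11], which builds every continuous function on a cube from univariate functions and additions. It does not apply directly to cascades of mixtures. It computes $2n+1$ intermediate signals in parallel, and its outer functions are not monotone. A cascade has only $n$ channels and may never discard information.

In this paper, we prove that exact representation holds under these constraints. Section II states the main result. Section III reduces it to a representation theorem for one channel, which is derived in Section IV. The lemmas are proved in the Appendix.

## II. Cascades of Post-Nonlinear Mixtures

### A. The Model

A *distortion* is an increasing homeomorphism of $\mathbb R$. A *PNL mixture* is a mapping $\boldsymbol s\mapsto\boldsymbol f(\boldsymbol{As})$, where $\boldsymbol A$ is a regular $n\times n$ matrix and $\boldsymbol f$ applies a distortion to each component. A *cascade of depth $L$* is a composition

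$$\boldsymbol f_L\circ\boldsymbol A_L\circ\cdots\circ\boldsymbol f_1\circ\boldsymbol A_1. \tag{1}$$

Invertible affine mappings are cascades, and so is the inverse of a cascade.

### B. Exact Representation

**Theorem 1:** Let $n\ge2$.

1. Let $\Omega\subset\mathbb R^n$ be open and convex, and let $\mathcal F:\Omega\to\mathbb R^n$ be injective and $C^1$ with regular Jacobian. On every compact subset of $\Omega$, $\mathcal F$ is equal to a cascade of finite depth.
2. Let $\mathcal F:\mathbb R^n\to\mathbb R^n$ be continuous. Suppose either that $\mathcal F-\mathrm{id}$ has Lipschitz constant less than one, or that each $\mathcal F_i$ depends only on $s_1,\dots,s_i$ and is a distortion in $s_i$. On every compact set, $\mathcal F$ is equal to a cascade of depth at most $Cn^4$, where $C$ is an absolute constant. ■

### C. Consequences for Source Separation

Suppose that the sources take their values in a compact subset of $\Omega$, and let $\mathcal F$ and $\mathcal H$ both satisfy the assumptions of part 1. Then $\mathcal H\circ\mathcal F^{-1}$ is a cascade on the range of the observations.

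With $\mathcal H=\mathrm{id}$, a finite series of the separation structures of [16] restores the sources exactly. If $\mathcal H$ mixes the sources while preserving their independence, another finite series outputs the spurious solution $\mathcal H(\boldsymbol s)$ exactly. Thus, for bounded sources, a model that contains all PNL mixtures and is closed under composition excludes none of these mixtures and none of these spurious solutions.

### D. Limits

**Proposition 1:**

1. For every $n\ge2$, some $C^1$ diffeomorphism of $\mathbb R^n$ differs on the unit cube from every cascade with differentiable distortions.
2. For $n=2$, no fixed depth represents all smooth diffeomorphisms on the closed unit disk. Some homeomorphisms are not represented there at any depth. ■

The proof is in the Appendix.

## III. Reduction to One Channel

### A. The Scalar Theorem

Let $d\ge1$ and $X=[0,1]^d$. The following statement is the core of the paper.

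**Theorem 2:** Let $F:X\times[-R,R]\to\mathbb R$ be continuous and strictly increasing in its last variable. Put $\ell=24(d+1)(d+2)$. There are distortions $\alpha_0,\dots,\alpha_\ell$ and continuous functions $t_1,\dots,t_\ell$ on $X$ such that

$$F(x,y)=\alpha_\ell\Big(t_\ell(x)+\alpha_{\ell-1}\big(\cdots+\alpha_1(t_1(x)+\alpha_0(y))\cdots\big)\Big). \tag{2}$$

If $d=1$, the $t_i$ can be chosen of bounded variation. ■

We now deduce Theorem 1. In this section, all representations are on a prescribed compact set. Each factor of a composition is represented on the image of that set under the preceding factors.

### B. Mappings That Change One Channel

Consider a homeomorphism $(x,y)\mapsto(x,F(x,y))$ of $\mathbb R^{n-1}\times\mathbb R$. After affine changes of variables, (2) applies with $d=n-1$. It remains to implement the shears $y\mapsto y+t_i(x)$.

First let $n=2$. A continuous function of bounded variation on $[0,1]$ is a difference $a-b$ of two distortions. Its shear is the cascade

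$$(x,y)\mapsto(a(x),y)\mapsto(b(x),y+a(x))\mapsto(x,y+a(x)-b(x)).$$

Hence every planar homeomorphism that changes one channel has a representation whose depth is bounded by an absolute constant. In particular, this holds for $y\mapsto y+\Phi(x)$ with *any* continuous $\Phi$.

Now let $n\ge3$. We use Kolmogorov's theorem in the following form [12, Ch. 11]. Every continuous $t$ on $[0,1]^d$ can be written

$$t(x)=\sum_{k=1}^{2d+1}\Phi_k\Big(\sum_{i=1}^d\phi_{ki}(x_i)\Big),$$

where the $\Phi_k$ are continuous and the $\phi_{ki}$ are continuous and strictly increasing.

Extend the $\phi_{ki}$ to distortions. For each $k$, apply them to $x$ and form their sum in the first channel. Add $\Phi_k$ of that channel to $y$ by the planar result, and then restore $x$. One shear costs $O(n)$ stages. A homeomorphism that changes one channel therefore costs $O(n^3)$ stages.

### C. General Mixtures

This last reduction is standard; see, for instance, [17]. In both cases of part 2, the mappings

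$$\mathcal F^{(i)}(\boldsymbol s)=(\mathcal F_1(\boldsymbol s),\dots,\mathcal F_i(\boldsymbol s),s_{i+1},\dots,s_n)$$

satisfy the same assumption as $\mathcal F$, so they are homeomorphisms of $\mathbb R^n$. Each $\mathcal F^{(i)}\circ(\mathcal F^{(i-1)})^{-1}$ changes only channel $i$. This proves part 2.

For part 1, affine changes allow us to assume that $0\in\Omega$, $\mathcal F(0)=0$, and $D\mathcal F(0)=\boldsymbol I$. The mappings $\mathcal F_\tau(\boldsymbol s)=\mathcal F(\tau\boldsymbol s)/\tau$, with $\mathcal F_0=\mathrm{id}$, are embeddings of $\Omega$. They depend continuously on $\tau\in[0,1]$ in the $C^1$ norm on compact sets.

Take $\psi\in C_c^1(\Omega)$ equal to one on the prescribed set, and a subdivision $(\tau_k)$ of $[0,1]$. Define

$$v_k=[\psi\,(\mathcal F_{\tau_{k+1}}-\mathcal F_{\tau_k})]\circ\mathcal F_{\tau_k}^{-1},$$

extended by zero. If the subdivision is fine enough, $\sup\|Dv_k\|<1$ for all $k$. On the prescribed set, $\mathcal F$ is the composition of the mappings $\mathrm{id}+v_k$, and part 2 applies to each of them. Theorem 1 follows.

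## IV. Derivation of the Scalar Representation

Approximation at a fixed depth is fairly easy (Lemma 1). To reach equality, we must improve an approximation repeatedly without adding stages, although the existing stages are already in use. Each improvement then causes errors elsewhere. We confine these errors to a thin set fixed in advance (Lemmas 2 and 3), and use a second cascade to compress that set (Lemma 4). A category argument then gives equality (Lemma 5).

### A. Preliminaries

*1) Families:* Let $\mathbb G$ be the group of distortions satisfying $\alpha(y+1)=\alpha(y)+1$. With the uniform topology, it is a completely metrizable topological group. Let $\mathcal G$ be the group of continuous families $X\to\mathbb G$, with composition in $y$ for each $x$. We write

$$\|V-W\|=\sup_{x,y}|V(x,y)-W(x,y)|,\qquad |V|=\|V-\mathrm{id}\|.$$

This metric makes $\mathcal G$ a topological group and is invariant under right multiplication. In particular, $|V^{-1}|=|V|$ and $|VW|\le|V|+|W|$. The translation $y\mapsto y+t(x)$ is denoted by $T^t$.

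Subsets $Z$ of $X\times\mathbb R$ will be 1-periodic in $y$, with sections $Z_x$. The *width* of $Z$ is

$$w(Z)=\sup_x\operatorname{Leb}(Z_x\cap[0,1)).$$

A family $Q$ is *supported in $Z$* if $Q(x,y)=y$ outside $Z$. It then moves points only within components of $Z_x$, so $|Q|\le w(Z)$ when $w(Z)<1$.

The pointwise median of three elements of $\mathcal G$ belongs to $\mathcal G$. Consequently,

$$|V(x,y)-V'(x,y)|\le\eta\ \text{ outside }Z\quad\Longrightarrow\quad\|V-V'Q\|\le\eta \tag{3}$$

for some $Q$ supported in $Z$. Indeed, define $Q$ by $V'Q=\operatorname{med}(V',V-\eta,V+\eta)$.

*2) Grids:* A nonempty finite set $\Gamma\subset(0,1)$ cuts $X$ into closed boxes $X_a$ along the hyperplanes $x_i\in\Gamma$. Its mesh is the largest diameter of these boxes. Put $\Delta(x)=\min_i\operatorname{dist}(x_i,\Gamma)$. For small $\zeta>0$, define

$$D_a=\{x\in X_a:\Delta\ge2\zeta\},\qquad D_a^+=\{x\in X_a:\Delta>\zeta\}.$$

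The cutoff $\chi=\operatorname{med}(0,\Delta/\zeta-2,1)$ vanishes outside $\bigcup D_a$.

A point has only $d$ coordinates. Thus, for $d+1$ pairwise disjoint sets $\Gamma_j$ and small $\zeta$,

$$\text{every }x\in X\text{ satisfies }\chi_j(x)=1\text{ for some }j. \tag{4}$$

Such systems of grids go back to [11] and [14].

### B. Approximation at a Fixed Depth

Put $q=2d+3$.

**Lemma 1:** Let $e_p(x,\cdot)$ be finitely many continuous families of increasing homeomorphisms of $[-1,1]$, and let $\eta>0$. There are Lipschitz functions $b_1,\dots,b_q$ on $X$, common to all $p$, and distortions $g_{p,k}$ such that

$$\tilde e_p=T^{b_q}g_{p,q-1}T^{b_{q-1}}\cdots g_{p,1}T^{b_1} \tag{5}$$

is within $\eta$ of $e_p$ on $X\times[-1,1]$. ■

### C. Modules

Put $r=d+1$ and $m=r+1+q=3d+5$. A *module* is a family

$$W_\theta=T^{t_{m+1}}\alpha_mT^{t_m}\cdots\alpha_1T^{t_1}\alpha_0,\qquad\theta\in\mathbb G^{m+1}\times\mathcal T^{m+1}.$$

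Here $\mathcal T=C(X)$ if $d\ge2$. If $d=1$, $\mathcal T$ is the set of continuous functions of total variation at most one. In both cases, $\mathcal T$ is complete in the uniform metric.

A *marking* is a nonempty, locally finite, 1-periodic subset of $\mathbb R$.

**Lemma 2:** For every nonempty open set $U$ of module parameters, there is $\kappa>0$ with the following property. Choose a grid of mesh less than $\kappa$, a marking $\Lambda$, and one of two modes, called *input* and *output*. Then there are markings $S_a$, one for each box and all equal to $\Lambda$ in the input mode, for which the following holds.

Take any sufficiently small $\zeta>0$ and any $\varepsilon>0$. Take any periodic system of disjoint closed intervals $I_c\ni c$, indexed by $c\in\bigcup S_a$, of lengths less than $\kappa$. Then there are a module $W$ with parameter in $U$ and a closed set $Z$ with $w(Z)<\varepsilon$ such that:

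1. $W$ is bi-Lipschitz in $y$, uniformly in $x$. It does not depend on $x$ within $D_a$, and in the output mode it maps $S_a$ onto $\Lambda$ there.
2. For every $\eta>0$ and every $E\in\mathcal G$ supported in the *active set*
$$A=\bigcup_a\bigcup_{c\in S_a}D_a\times I_c,$$
there are $\theta\in U$ and $Q$ supported in $Z$ with $\|W_\theta-WEQ\|\le\eta$. ■

The important point is that $W$ and $Z$ depend on neither $E$ nor $\eta$. The first $r$ translations act as a combination lock. They allow an interval to be fully compressed only for specified values of $(t_1,\dots,t_r)$. Since $r>d$, these values can be avoided outside $\bigcup D_a$. The remaining stages run a miniature copy of (5). Encoding at separated scales is also used in [10] and [11].

### D. Chains

A *chain* is a product of $N=2d+2$ modules with independent parameters. It contains $6(d+1)(d+2)$ translations. We denote it by $V_\theta$.

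**Lemma 3:** For every nonempty open set $U$ of chain parameters, there is $\delta>0$ with the following property. For every $\varepsilon>0$, there are $V\in\mathcal G$ and a closed set $Z$ with $w(Z)<\varepsilon$ such that, whenever $|E|\le\delta$ and $\eta>0$,

$$\|V_\theta-VEQ\|\le\eta$$

for some $\theta\in U$ and some $Q$ supported in $Z$. ■

The size $\delta$ of the possible corrections is fixed before the size $\varepsilon$ of the errors. This allows two chains to compensate for each other.

**Lemma 4:** The mapping $\Psi(\theta,\theta')=V_\theta V_{\theta'}^{-1}$ sends every nonempty open set to a set whose closure has nonempty interior in $\mathcal G$. ■

### E. From Approximation to Equality

The last lemma is an elementary substitute for Pettis's theorem [15]. Category arguments were applied to Kolmogorov's theorem by Kahane [9].

**Lemma 5:** Let $\Psi_1,\Psi_2$ be continuous mappings from a complete metric space to a metric space. Suppose that each sends nonempty open sets to sets whose closures have nonempty interior. If $\Psi_1(U_1)\subset\overline{\Psi_2(U_2)}$ for some nonempty open sets $U_1,U_2$, then the two ranges intersect. ■

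We can now prove Theorem 2. By Lemma 4, the range of $\Psi$ is dense in some open ball $\mathcal O\subset\mathcal G$, of radius $\delta_0$ say. Let $|E|<\delta_0$. The open set $\mathcal O\cap E^{-1}\mathcal O$ contains the center of the ball, so it meets the range of $\Psi$. Hence $U_1=\{\xi:E\Psi(\xi)\in\mathcal O\}$ is open and nonempty.

Apply Lemma 5 to $E\Psi$ and $\Psi$, with $U_2$ the whole parameter space. It gives

$$E=\Psi(\xi')\Psi(\xi)^{-1}$$

for some $\xi,\xi'$. The right-hand side consists of four chains or inverse chains, so it has the form (2).

Finally, let $F$ be as in Theorem 2. Choose $R'>\max(R,\sup|F|)$. Extend $F(x,\cdot)$ by linear interpolation to a homeomorphism of $[-R',R']$. Rescale this interval to a length less than $\min(\delta_0,1)$, and extend periodically, with the identity between the copies. The resulting family satisfies $|E|<\delta_0$. The rescaling is absorbed into $\alpha_0$ and $\alpha_\ell$, which completes the proof.

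## V. Conclusion

On compact sets, regular linear mixtures and continuous invertible sensor distortions generate every injective $C^1$ mixture with regular Jacobian on a convex domain. The representation is exact, finite, and uses only the original channels. A separability theory for cascades of unrestricted depth must therefore rest on further assumptions, such as regularity of the distortions, and cannot rest on the architecture alone.

The result is an existence theorem. It does not provide a learning rule, and gradient formulas such as those of [16] require more regularity than Proposition 1 allows in general. We have not tried to optimize the depth, and we do not know whether the distortions can be taken Hölder continuous.

## Appendix

*Proof of Lemma 1:* We omit $p$, since the translations below will not depend on it. Extend $e(x,\cdot)$ by the identity, and put

$$h_x=T^3e(x,\cdot)T^{-3},\qquad\Phi_x^\tau=h_xT^\tau h_x^{-1}.$$

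The map $h_x$ is supported in $[2,4]$. Therefore $e(x,\cdot)=T^{-3}\Phi_x^3$ on $[-1,1]$.

Take grids as in (4), and let $\lambda_j=3\chi_j/\sum_k\chi_k$. Number the boxes of grid $j$ by integers $a$, and choose $x_{ja}\in D_{ja}$. Let $H_j$ be the product over $a$ of the maps $T^{20a}h_{x_{ja}}T^{-20a}$, whose supports are disjoint. Let $l_j$ be a Lipschitz function equal to $20a$ on $D_{ja}$. Consider

$$T^{-l_j}H_jT^{\lambda_j}H_j^{-1}T^{l_j}. \tag{6}$$

This is the identity where $\lambda_j(x)=0$. For $x\in D_{ja}$, it equals $\Phi_{x_{ja}}^{\lambda_j(x)}$ on $[-2,5]$.

We have $\sum_j\lambda_j=3$, and $\Phi_x^\tau([-1,1])\subset[-1,4]$ for $0\le\tau\le3$. By uniform continuity, the product of the $d+1$ factors (6) tends to $\Phi_x^3$ uniformly on $X\times[-1,1]$ as the meshes tend to zero. Multiplying by $T^{-3}$ and merging adjacent translations gives (5). ■

*Proof of Lemma 2:* Choose a parameter $(\alpha_i,t_i^0)$ in $U$ with piecewise linear $\alpha_i$ and Lipschitz $t_i^0$. If $d=1$, choose the variations strictly less than one. Take $\tau>0$ such that $U$ contains every parameter within $2\tau$ of this one. Choose $\kappa$ so that $\alpha_0$ and the $t_i^0$ vary by less than $\tau$ over distances at most $\kappa$.

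*Step 1: Markings.* Call the input of $\alpha_i$ *position $i$*, and the output of the module position $m+1$. For each box, choose a constant vector

$$t_a=t^0(\text{center of }X_a)+v_a\in\mathbb R^{m+1},$$

with $v_a$ small. The module with these constant translations gives bijections between all positions. Let $S_a^i$ be the marking at position $i$ that corresponds to $\Lambda$ at position $0$ in the input mode, or at position $m+1$ in the output mode. Put $S_a=S_a^0$ and $S^i=\bigcup_aS_a^i$.

For almost every choice of the $v_a$:

- **(A)** For $1\le i\le m$, the sets $S_a^i$ are pairwise disjoint.
- **(B)** If $p\in S^{r-1}$ and $p'=\alpha_{r-1}(p)+t_{a,r}\in S^r$, then $p'\in S_a^r$.

Indeed, $S_a^i$ depends only on $t_a$. For $1\le i\le m$, each of its points is strictly monotone in $t_{a,1}$ in the input mode, and in $t_{a,m+1}$ in the output mode. Fubini's theorem gives (A). If (B) fails, both $p$ and $p'$ belong to markings of boxes other than $a$, which leaves only countably many values for $t_{a,r}$.

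Fix such $v_a$, with $\sum_a|v_a|$ small compared with $\tau$ and, if $d=1$, with the slack in the variation bound.

*Step 2: Translations.* Given $\zeta$, let $\pi:X\to X$ be a componentwise nondecreasing Lipschitz map that sends each $X_a$ into itself and $D_a^+$ to the center of $X_a$. On $X_a$, put

$$t=t^0\circ\pi+v_a\min(1,\Delta/\zeta).$$

This defines a Lipschitz map on $X$, equal to $t_a$ on $D_a^+$. If $d=1$, its components still have variation less than one.

Consider the countable set

$$\Sigma=\big\{(p^i-\alpha_{i-1}(p^{i-1}))_{i=1}^r:\ p^0\in S^0,\dots,p^r\in S^r\big\}.$$

Add $\operatorname{dist}(x,\bigcup D_a)\,v$ to $(t_1,\dots,t_r)$, with $v\in\mathbb R^r$ small. We can arrange that

$$(t_1(x),\dots,t_r(x))\notin\Sigma\quad\text{for }x\notin\textstyle\bigcup D_a. \tag{7}$$

In fact, the unsuitable $v$ form countably many locally Lipschitz images of subsets of $\mathbb R^d$. These have measure zero because $r>d$.

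*Step 3: The module $W$.* Let $K$ be large. Let $\gamma_0\in\mathbb G$ contract each $I_c$ about $c$ by the factor $1/K$. For $1\le i\le r$, let $\gamma_i$ contract, by the same factor, the interval of radius $K^{-1/2}$ about each point of $S^i$. Between contracted intervals, interpolate linearly. The slopes there are at least one. Define

$$M=T^{t_{r+1}}\alpha_r\gamma_r\cdots T^{t_1}\alpha_0\gamma_0,\qquad B=T^{t_m}\alpha_{m-1}\cdots T^{t_{r+2}}\alpha_{r+1},$$

$$W=T^{t_{m+1}}\alpha_mBM.$$

For large $K$, the parameter of $W$ lies in $U$. Each $\gamma_i$ fixes $S^i$, so assertion 1 holds. On $D_a^+$, $B$ is a constant map $B_a$.

Put $\rho=K^{-r-1/2}$. For $p\in S^{r+1}$, let $a(p)$ be its box, which is unique by (A). Write $P_p^k=[p-k\rho,p+k\rho]$. By (A), for large $K$ the intervals $P_p^3$ are disjoint, and so are the intervals $B_{a(p)}(P_p^3)$.

Let $x\in D_a$ and $c\in S_a$. By induction on $i\le r+1$, the image of $I_c$ at position $i$ contains the corresponding point of $S_a^i$ and has length $O(K^{-i})$. Hence, for large $K$,

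$$M(A)\subset\bigcup_pD_{a(p)}\times P_p^1. \tag{8}$$

*Step 4: The set $Z$.* Let $Z'$ consist of the points $(x,z)$ for which there is $p\in S^{r+1}$ with $x\notin D_{a(p)}^+$ and

$$z\in P_p^3\quad\text{or}\quad B(x,z)\in B_{a(p)}(P_p^3).$$

It is closed and has width $O(\rho)$. Put $Z=M^{-1}(Z')$.

We claim that, for large $K$, no point of $Z$ passes through a contracted interval of every one of $\gamma_0,\dots,\gamma_r$. Otherwise, take such points $(x_K,y_K)$ with $K\to\infty$ and $y_K\in[0,1]$. Along a subsequence, $x_K\to x$ and the marked points $p^0,\dots,p^r$ of the visited intervals are fixed. Then

$$t_i(x)=p^i-\alpha_{i-1}(p^{i-1}),\qquad 1\le i\le r.$$

By (7), $x\in D_a$ for some $a$. By (B), $p^r\in S_a^r$. Thus $M(x_K,y_K)$ tends to a point of $S_a^{r+1}$, and $x_K\in D_a^+$ eventually. The definition of $Z'$ now gives a point of $S_a^i\cap S_{a'}^i$ with $a'\ne a$, for $i=r+1$ or $i=m$. This contradicts (A).

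Consequently, $\partial_yM\ge c_0K^{-r}$ almost everywhere on each $Z_x$, with $c_0>0$ independent of $K$. Therefore

$$w(Z)=O(K^r\rho)=O(K^{-1/2}).$$

Fix $K$ so that $w(Z)<\varepsilon$. Take it also large enough that composing $\alpha_{r+1}$ with maps supported in $\bigcup P_p^2$, or $\alpha_m$ with maps supported in $\bigcup B_{a(p)}(P_p^2)$, changes them by less than $\tau$.

*Step 5: Inserting $E$.* Put $\tilde E=MEM^{-1}$. By (8),

$$e_p(x,u)=\big(\tilde E(x,p+\rho u)-p\big)/\rho$$

is a continuous family of increasing homeomorphisms of $[-1,1]$. There are finitely many $p$ modulo one. Apply Lemma 1 with an accuracy $\eta'\in(0,1)$, and put $g_{p,0}=\mathrm{id}$. Let $u_0$ bound the absolute values of all inputs, intermediate values, and outputs in (5).

For $p\in S^{r+1}$, write $p^i$ for the corresponding point of $S_{a(p)}^i$. Given a small $\sigma>0$, form $B_\sigma$ from $B$ by two changes:

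- Add $\sigma b_k$ to $t_{r+1+k}$, for $1\le k\le q$.
- For $i=r+1+k$ with $0\le k<q$, modify $\alpha_i$ so that it sends $p^i+\sigma u$ to $\alpha_i(p^i)+\sigma g_{p,k}(u)$ for $|u|\le u_0$.

Also take $\nu\in\mathbb G$ that sends $p^m+\sigma u$ to $B_{a(p)}(p+\sigma u)$ for $|u|\le u_0$. By (A), all these prescriptions can be met by interpolation in disjoint neighborhoods of size $O(\sigma)$. As $\sigma\to0$, the modified distortions tend uniformly to the original ones, $\nu\to\mathrm{id}$, and $\nu B_\sigma\to B$. By construction,

$$\nu B_\sigma(x,p+\sigma u)=B_{a(p)}\big(p+\sigma\tilde e_p(x,u)\big),\qquad x\in D_{a(p)}^+,\ |u|\le1. \tag{9}$$

Let $\beta_p$ send $p+\rho u$ to $p+\sigma u$ for $|u|\le1$. Let it be the identity outside $P_p^2$ and affine on the two remaining intervals. Put

$$\beta=\prod_p\beta_p,\qquad\beta^*=\prod_pB_{a(p)}\beta_p^{-1}B_{a(p)}^{-1}.$$

Then

$$W_\theta=T^{t_{m+1}}\alpha_m\,\beta^*\nu B_\sigma\beta\,M$$

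is a module, and $\theta\in U$ for small $\sigma$. We compare $\beta^*\nu B_\sigma\beta$ with $B\tilde E$ at a point $(x,z)\notin Z'$. All $o(1)$ terms below are uniform as $\sigma\to0$.

Suppose first that $x$ lies in no $D_a^+$. Then $\tilde E(x,z)=z=\beta(z)$. For small $\sigma$, the point $\nu B_\sigma(x,z)$ lies outside the support of $\beta^*$. The difference is therefore $o(1)$.

Suppose next that $x\in D_a^+$. By the definition of $Z'$ and the disjointness in Step 3, the factors of $\beta$ and $\beta^*$ with $a(p)\ne a$ have no effect for small $\sigma$. The value is then $B_a\beta_a^{-1}C_\sigma\beta_a(z)$, where

$$\beta_a=\prod_{a(p)=a}\beta_p,\qquad C_\sigma=B_a^{-1}\nu B_\sigma(x,\cdot)=\mathrm{id}+o(1).$$

The slope of $\beta_a^{-1}$ is $\rho/\sigma$ on the intervals $[p-\sigma,p+\sigma]$ with $a(p)=a$, and at most one elsewhere. There are two cases.

- If $z\in P_p^1$ with $a(p)=a$, then (9) shows that $\beta_a^{-1}C_\sigma\beta_a(z)$ is within $\rho\eta'+o(1)$ of $\tilde E(x,z)$.
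- Otherwise, $z$ lies between two consecutive such intervals, centered at $p<p'$. By (9) and monotonicity, the point $C_\sigma\beta_a(z)=\beta_a(z)+o(1)$ lies in $[p+\sigma(1-\eta'),\,p'-\sigma(1-\eta')]$. Its image under $\beta_a^{-1}$ is within $\rho\eta'+o(1)$ of $z=\tilde E(x,z)$.

Choose $\eta'$ small, and then $\sigma$ small. We obtain $|W_\theta(x,y)-WE(x,y)|\le\eta$ outside $Z$. Assertion 2 follows from (3). ■

*Proof of Lemma 3:* We may assume that $U$ is a product of open sets, one for each module. Number the modules in the order in which they act, and group them in pairs $(2j-1,2j)$, $1\le j\le d+1$.

*Step 1: Choice of $\delta$.* Treat the pairs in decreasing order of $j$. Choose a grid $\Gamma_j$, disjoint from those already chosen, and a lattice $\Lambda_j=n_j^{-1}\mathbb Z$ with $n_j$ an integer. Take both finer than the constants $\kappa$ of the two modules.

Use Lemma 2 in the output mode with $\Lambda_j$ for module $2j-1$. Use it in the input mode with the midpoints of $\Lambda_j$ for module $2j$. For module $2j-1$, fix admissible intervals $I_c=[c-\varrho_j,c+\varrho_j]$ with $\varrho_j>0$.

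Before treating pair $j-1$, shrink the open sets of modules $1,\dots,2j-2$ so that their product always lies within $\varrho_j/8$ of one fixed family. This product then maps all sufficiently short intervals to intervals of length at most $\varrho_j/2$.

When all pairs have been treated, let $\delta'\in(0,1)$ be a length that is sufficiently short for every $j$. Choose $\zeta$ small enough for (4) and Lemma 2. Put $\delta=2^{-N-3}\delta'$.

*Step 2: Choice of $V$ and $Z$.* We may assume that $\varepsilon\le\delta$. Choose the modules $W_k$ of Lemma 2 in increasing order of $k$. Put $G_k=W_k\cdots W_1$ and $G_0=\mathrm{id}$. Let $A_k$ and $Z_k$ be the preimages under $G_{k-1}$ of the sets $A$ and $Z$ of module $k$. Since $G_{k-1}$ is bi-Lipschitz and already fixed, we can require $w(Z_k)<\varepsilon/N$.

It remains to specify the intervals of module $2j$, which we do once $W_{2j-1}$ is fixed. For $x\in D_a$, that module maps the open $\varrho_j/2$-neighborhood of its marking $S_a$ onto a neighborhood of $\Lambda_j$. There are finitely many boxes. Take the intervals of module $2j$ to be the cells of $\Lambda_j$, shortened so slightly that the gaps lie in all these neighborhoods.

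Given $(x,y)$, choose $j$ with $\chi_j(x)=1$, and let $x\in D_a$. The image of $[y-\delta'/2,y+\delta'/2]$ under $G_{2j-2}$ has length at most $\varrho_j/2$. If it meets the above neighborhood of $S_a$, it lies in an active interval of module $2j-1$. If not, its image under $W_{2j-1}$ lies in an active interval of module $2j$.

For $k\in\{2j-1,2j\}$, define

$$\omega_k(x,y)=\tfrac12\chi_j(x)\operatorname{dist}\big(y,\mathbb R\setminus(A_k)_x\big).$$

These functions are continuous and $\tfrac12$-Lipschitz in $y$, so $\mathrm{id}\pm\omega_k\in\mathcal G$. We have just shown that

$$\max_k\omega_k\ge\delta'/4\quad\text{everywhere}. \tag{10}$$

Put $V=G_N$ and $Z=\bigcup Z_k$.

*Step 3: Successive corrections.* Let $|E|\le\delta$, and start with $R_N=E$. For $k=N,\dots,1$, put

$$E_k=\operatorname{med}(R_k,\mathrm{id}-\omega_k,\mathrm{id}+\omega_k).$$

This family is supported in $A_k$. Lemma 2, applied to $G_{k-1}E_kG_{k-1}^{-1}$, gives $\theta_k$ and $Q_k$ supported in $Z_k$ such that

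$$\|W_{\theta_k}G_{k-1}-G_kE_kQ_k\|\le\eta_k.$$

Put $R_{k-1}=Q_k^{-1}E_k^{-1}R_k$. By right invariance,

$$\|W_{\theta_k}G_{k-1}R_{k-1}-G_kR_k\|\le\eta_k.$$

The family $W_{\theta_N}\cdots W_{\theta_{k+1}}$ is already fixed when $\eta_k$ is chosen. Choose $\eta_k$ so that this family turns errors of size $\eta_k$ into errors of size at most $\eta/N$. Telescoping gives $\|V_\theta R_0-VE\|\le\eta$.

Since $|E_k|\le|R_k|$, we have $|R_{k-1}|\le2|R_k|+\varepsilon$. Hence $|R_k|\le2^N(\delta+\varepsilon)\le\delta'/4$ for all $k$. It follows that $E_k=R_k$ wherever $\omega_k\ge\delta'/4$. The same equality holds at the fixed points of $R_k$.

Outside $Z_k$, points of both kinds are therefore fixed by $R_{k-1}$. By (10), $R_0$ is supported in $Z$. Take $Q=R_0^{-1}$. ■

*Proof of Lemma 4:* It suffices to consider a product $U\times U'$. Apply Lemma 3 to both factors, with a common $\delta<1$ and with $\varepsilon=\delta/20$. This gives $V,Z$ and $V',Z'$. We show that $\overline{\Psi(U\times U')}$ contains the open set of families

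$$F=VEV'^{-1},\qquad|E|<\delta/2.$$

The continuous functions $\varphi_k=\max(0,1-k\operatorname{dist}(\cdot,Z\cup Z'))$ decrease to the indicator of $Z\cup Z'$. By compactness of $X$, one of them, say $\varphi$, satisfies $\int_0^1\varphi(x,u)\,du<3\varepsilon$ for all $x$. For $0<\eta<1$, define $H\in\mathcal G$ by

$$H(x,y)=\frac{\int_0^y[1-(1-\eta)\varphi(x,u)]\,du}{\int_0^1[1-(1-\eta)\varphi(x,u)]\,du}.$$

Then $|H|\le6\varepsilon$, and $H$ maps each component of $(Z\cup Z')_x$ to an interval of length at most $\eta$.

First choose $\theta'\in U'$ such that $O=V_{\theta'}$ satisfies $\|O-V'HQ'\|\le\eta$, with $Q'$ supported in $Z'$. The family $Q'$ preserves each component of $(Z\cup Z')_x$. Thus $O$ maps the components of $Z_x$ to intervals whose lengths tend uniformly to zero with $\eta$. Moreover, for small $\eta$,

$$|EV'^{-1}O|\le\delta/2+7\varepsilon+o(1)\le\delta.$$

We can therefore choose $\theta\in U$ and $Q$ supported in $Z$ with $\|V_\theta-FOQ\|\le\eta$. Equivalently,

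$$\|\Psi(\theta,\theta')-F\,OQO^{-1}\|\le\eta.$$

The family $OQO^{-1}$ moves points only within the short intervals just described. It tends to the identity with $\eta$, whatever $Q$ is. Hence $\Psi(\theta,\theta')\to F$. ■

*Proof of Lemma 5:* Take a nonempty open set $U_1'$ of small diameter with $\overline{U_1'}\subset U_1$. The interior $\mathcal O$ of $\overline{\Psi_1(U_1')}$ is nonempty and contained in $\overline{\Psi_2(U_2)}$. Hence $U_2'=U_2\cap\Psi_2^{-1}(\mathcal O)$ is open and nonempty, and $\Psi_2(U_2')\subset\overline{\Psi_1(U_1')}$.

Exchange the two roles and repeat, with diameters tending to zero. By completeness, the two nested sequences shrink to points $\xi_1$ and $\xi_2$. The inclusions and continuity give $\Psi_1(\xi_1)=\Psi_2(\xi_2)$. ■

*Proof of Proposition 1:* Part 1 adapts the classical counting obstruction to smooth superpositions [18], [12]. The derivative of a differentiable function is of Baire class one, so the function is locally Lipschitz on a dense open set. In a cascade, the input of each distortion is a continuous open function of $\boldsymbol s$.

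Hence any cascade with differentiable distortions agrees, on some rational subcube $D$, with a cascade having globally Lipschitz distortions. For some integer $k$, its depth, matrix norms, Lipschitz constants, and values $|f(0)|$ are all at most $k$. For fixed $(D,k)$, these mappings can be covered by $\exp(O(1/\varepsilon))$ uniform balls of radius $\varepsilon$, by discretizing the matrices and the distortions.

Consider the Banach space of bounded $C^1$ mappings $v$ with bounded derivative. Divide $D$ into $J^n$ cubes, and add to $v$ a bump of height $\pm c/J$ in each. For small $c$, independent of $J$, this gives $2^{J^n}$ mappings in any prescribed neighborhood of $v$, at mutual uniform distance $2c/J$ on $D$.

Since $n\ge2$, the corresponding mappings $\mathrm{id}+v$ cannot all lie in the uniform closure of the class $(D,k)$ when $J$ is large. Each of the countably many classes thus corresponds to a nowhere dense set of $v$. By Baire's theorem, some $v$ with $\sup\|Dv\|<1$ avoids them all, and $\mathrm{id}+v$ is the required diffeomorphism.

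For part 2, follow the chord from the image of $(0,0)$ to the image of $(u,0)$, for $0<u\le1$. Consider the oscillation in $u$ of a continuous determination of its argument. It is zero initially.

A nonlinear stage preserves the signs of the coordinates of the chord, so it increases the oscillation by at most $\pi$. A linear stage induces a monotone map of arguments that carries half-turns to half-turns, so it preserves any bound $k\pi$ with $k$ an integer. At depth $L$, the oscillation is therefore at most $L\pi$.

In polar coordinates $(u,\vartheta)$, the smooth diffeomorphism $(u,\vartheta)\mapsto(u,\vartheta+cu^2)$, $c>0$, consequently requires $L\ge c/\pi$. The homeomorphism $(u,\vartheta)\mapsto(u,\vartheta+\log u)$, which fixes the origin, has no finite representation. ■
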